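# When Is a GFlowNet Parameterization Complete? Lookup Tables and Lower Bounds for Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Flow Networks (GFlowNets) are trained by driving a log-flow imbalance to zero. Recent training guarantees hold up to an error floor, the *parameterization incompleteness*, which measures the part of the imbalance outside the model's tangent space. The floor vanishes for tabular models, but its size for neural networks has not been determined. We study it for Flow Matching, Detailed Balance and Trajectory Balance, for every reward, and for models of any architecture whose last layer is linear. We first prove a dichotomy: either the residual is nonzero for almost every value of the last layer, or a single tangent space contains every imbalance that this layer can produce. Hence, on strings of length $n$ over $K$ letters, a network with an injective state embedding needs $K^{n-1}$ parameters to be complete. For Trajectory Balance this count is sharp up to an additive 2. We then show that a $d$-parameter network on binary strings whose features do not collapse has incompleteness $\Omega((\log d)^{-1/4})$, unless $d$ is exponential in $n$. For on-policy Trajectory Balance with polynomially many parameters and one head per position, the expected squared residual at initialization is $n^{1-o(1)}$. Finally, we show that the floor can be attained at a local minimum of a realizable problem, and also that SGD can converge to the target despite it.

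## 1 Introduction

GFlowNets (Bengio et al., 2021; 2023) sample an object in proportion to its reward by building it step by step on a directed acyclic graph (DAG). They are usually trained with Flow Matching (FM), Detailed Balance (DB) or Trajectory Balance (TB; Malkin et al., 2022). Each objective is the mean square of a log-flow imbalance.

Hu et al. (2026) analyze all three objectives for general parameterizations. They project the imbalance onto the tangent space of the model and bound the sampling error up to the residual of this projection. They prove that the residual is zero for tabular models, and they leave the verification of their conditions for neural networks to future work. Since GFlowNets are used where a table is too large to store, three questions arise:

1. *Can a network that is not a lookup table have zero incompleteness?*
2. *Can a network of moderate size at least make it small?*
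3. *When it is large, does training actually stall?*

Earlier work does not settle these questions. Other convergence results use free parameters for every state or edge (Yu, 2025; Brunswic, 2026). Expressiveness results identify targets that a model cannot represent (Silva et al., 2025; da Silva et al., 2026), whereas incompleteness can be large for a target that is represented exactly. In reinforcement learning, the analogous error is known to be large in particular examples whose features confuse different states (Sherman et al., 2025). Appendix A gives a fuller comparison.

We find an obstruction that is present for every reward and arises when the features tell states apart. The imbalance contains the entropy of the model's own policy. As the last layer varies, these entropies sweep out a space of very high dimension, while the derivatives of the network's outputs stay in a fixed space of dimension at most $d^2$. Our results are as follows.

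1. **Zero residual forces a table.** We characterize the models with a linear last layer whose residual vanishes almost everywhere, on any finite DAG. On a string space, such a model is essentially as large as the tabular one if it distinguishes all states.
2. **Small residual requires a very large model.** Under a separation condition on the features, incompleteness at most $\varepsilon$ requires $\exp(\Omega(\min\{\varepsilon^{-4},n\}))$ parameters. For on-policy TB with one head per position, the residual also accumulates along the trajectory.
3. **A large residual does not determine the outcome of training.** A realizable two-parameter model has a local minimum with error $\Omega(n)$. With one head per position and frozen features, however, realizability suffices for on-policy SGD to converge.

Section 2 fixes notation, and Sections 3–5 treat the three questions in order. Proofs are in Appendices B–D.

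## 2 Preliminaries

Let $\mathcal G$ be a finite DAG with initial state $s_0$, terminal set $\mathcal X$ and reward $R:\mathcal X\to\mathbb R_{>0}$. Every state lies on a complete trajectory, and $\ell$ is the maximal trajectory length. A state is *branching* if it has at least two children. The forward policy $P_F$ induces a trajectory law $p_F$, and the target is $p_R\propto R$.

**Balance objectives.** The set $\mathcal O$ of training objects consists of the non-initial states (FM), the edges (DB) or the complete trajectories (TB). The respective imbalances are

$$
h(s)=\log\frac{\sum_{s'\to s}F(s'\to s)}{\sum_{s\to s''}F(s\to s'')},\qquad
h(s\to s')=\log\frac{F(s)P_F(s'|s)}{F(s')P_B(s|s')},\qquad
h(\tau)=\log\frac{\widehat Z\prod_t P_F(s_{t+1}|s_t)}{R(x_\tau)\prod_t P_B(s_t|s_{t+1})}.
$$

Here $x_\tau$ is the endpoint of $\tau$. At a terminal state, the reward replaces the FM denominator and the DB state flow. For a sampling distribution $\mu$ on $\mathcal O$, the loss is $\mathcal L=\frac12\|h_\theta\|_\mu^2$, where $\theta\in\mathbb R^d$ and $\|\cdot\|_\mu$ is the norm of $L_2(\mu)$.

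**Parameterization incompleteness (Hu et al., 2026, Definition 4.1).** The tangent space, the residual and the incompleteness are

$$
\mathsf T_\theta=\{u^\top\nabla_\theta h_\theta:u\in\mathbb R^d\},\qquad
r_{\mu,\theta}=(I-\Pi^\mu_{\mathsf T_\theta})h_\theta,\qquad
\epsilon_\mu=\sup_\theta\|r_{\mu,\theta}\|_\mu ,
$$

where $\Pi^\mu$ denotes orthogonal projection. Their Theorem 4.6 bounds the terminal symmetric KL at a stationary point by a multiple of $\epsilon_\mu$. Their Theorems 5.4 and 5.9 bound the expected loss after $T$ steps of SGD by $O(\bar\epsilon^2+1/T)$, where $\bar\epsilon$ bounds the residual at every iterate, including the first.

**Linear-head models.** The *outputs* $y_i$ of a model are its log-flows, $\log\widehat Z$, its forward logits, and its backward logits if these are trained. A *linear-head model* has $\theta=(w,\vartheta)$ and

$$
y_i=\langle w,\phi_i(\vartheta)\rangle,\qquad w\in\mathbb R^m .
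$$

We call $w$ the *head*. Biases and free scalars such as $\log\widehat Z$ are coordinates of $w$. The features $\phi_i$ are arbitrary, so multilayer perceptrons, graph networks and transformers with a linear output layer are all included.

We fix a value of $\vartheta$ at which the features are differentiable, and write $h_w$, $\mathsf T_w$ and $r_{\mu,w}$. The space $\mathsf T_w$ still contains the derivatives in **all** $d$ parameters. The features are *frozen* if there is no $\vartheta$.

A *block* $I_j$ is a set of at least two outputs that enter one softmax or one flow sum. All three imbalances have the form

$$
h_w=h^0+Ly+B\Lambda(w),\qquad \Lambda_j(w)=\log\sum_{i\in I_j}e^{\langle w,\phi_i\rangle}, \tag{1}
$$

with constant matrices $L$ and $B$. The reward and any fixed backward policy enter only through the constant vector $h^0$.

## 3 From Zero Residual to Lookup Tables

Zero residual asks each tangent space to contain one imbalance, namely its own. We show that it must then contain all the others. Let

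$$
\mathsf S=\operatorname{span}\{h_w:w\in\mathbb R^m\}.
$$

Call a head *regular* if it maximizes $\dim\mathsf T_w$. Almost every head is regular, since the Jacobian is real-analytic in $w$.

**Theorem 3.1 (Dichotomy).** *Consider a linear-head model for FM, DB or TB, any reward, and any $\mu$ of full support. Exactly one of the following holds.*

1. *$\mathsf S\subseteq\mathsf T_w$ for every regular $w$.*
2. *$r_{\mu,w}\ne0$ for Lebesgue-almost every $w$.*

In the first case we call the model **complete** at $\vartheta$. A model with $\epsilon_\mu=0$ is complete, and a complete model satisfies $\dim\mathsf S\le d$. This limits how many different decisions it can make, with no assumption on the features.

**Corollary 3.2 (Few distinct decisions).** *Suppose the model is complete at $\vartheta$ and $P_B$ is fixed. For any head, let $N$ be the number of distinct distributions $P_F(\cdot|s)$ over all states, up to reordering the actions.*

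1. *For DB with out-degrees at most $K$, we have $N\le(d+2)^{K-1}$.*
2. *For TB with out-degrees at most 2, we have $N\le\ell d+2$.*

Networks typically treat all states differently. Say that the features are *separated* if no block has all its features equal, and no nonzero difference $\phi_i-\phi_{i'}$ within one block equals a difference within another block. On a tree, this holds for the usual logits $\langle w_a,e(s)\rangle$ whenever the embedding $e$ is injective and has a bias coordinate.

**Corollary 3.3 (Parameter count).** *Suppose the features are separated and the model is complete at $\vartheta$, with $P_B$ fixed or trained. Then $d\ge\operatorname{rank}B$. In particular, $d$ is at least:*

- *for FM, the number of non-initial states that have several parents or several children;*
- *for DB, the number of branching states;*
- *for TB, the size of any set of branching states no two of which share a trajectory.*

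*On the prefix tree of strings of length $n\ge2$ over $K\ge 2$ letters, each objective therefore requires $d\ge K^{n-1}$. For every reward on this tree, some separated TB model with $K^{n-1}+2$ parameters has $\epsilon_\mu=0$.*

These results are a converse to the tabular Proposition 4.2 of Hu et al. (2026). They hold even for a constant reward. They also concern almost every head, so excluding a few degenerate parameter values does not avoid them.

The linear head cannot be dropped. The TB model on a tree with $p_F\propto R^\beta$ and free $\log\widehat Z$ has two parameters and satisfies $h\in\operatorname{span}\{1,\log R\}=\mathsf T$. Its logits, however, are computed by summing over entire subtrees.

## 4 From Distinct Features to Large Residuals

A nonzero residual could still be negligible, so we now bound its size. In this section $\mathcal G$ is the prefix tree of $\{0,1\}^n$. Let $\phi(s)$ be the feature of the edge $s\to s1$ minus that of $s\to s0$. Then

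$$
x(s)=\langle w,\phi(s)\rangle,\qquad p_s:=P_F(1|s)=\frac1{1+e^{-x(s)}} .
$$

Let $\rho(s,s')$ be the cosine of the angle between $\phi(s)$ and $\phi(s')$. The model has *separate heads* if $w$ contains disjoint groups of coordinates $w_0,\dots,w_{n-1}$ such that $x(s)$ depends only on $w_t$ when $s$ has length $t$.

**Assumption 4.1 (Non-collapsed features).** There are $\sigma_-,\sigma_+,\gamma>0$ with $\sigma_-\le\|\phi(s)\|\le\sigma_+$ at every nonterminal state, and the following holds for
$$\alpha=\tfrac14\,\mathbb E_{g\sim N(0,1)}\operatorname{sech}^2(\sigma_+g/2).$$
Whenever $s,s'$ are nonterminal states of the same length $t\ge n/2$ whose Hamming distance lies in $[\alpha t,(1-\alpha)t]$, we have $|\rho(s,s')|\le e^{-\gamma}$.

The assumption asks that very different prefixes do not have nearly parallel features. It holds for any network with bounded features and a skip connection from the input. Indeed, if $\phi(s)=\big((2s-\mathbf 1)/\sqrt t,\ \psi(s)\big)$, then Cauchy–Schwarz gives $|\langle\phi(s),\phi(s')\rangle|\le\|\phi(s)\|\|\phi(s')\|-2\alpha$ for the pairs in question. One may therefore take $\gamma=2\alpha/\sigma_+^2$.

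Let $k$ be the least even integer with $k\ge\gamma^{-1}\log(32d)$, and put

$$
\delta_d=\frac1{10\sigma_+}\exp\Big(-\frac{2\pi\sqrt{k+1}}{\sigma_-}\Big).
$$

For fixed $\sigma_\pm$ and $\gamma$, we have $\delta_d=\exp(-O(\sqrt{\log d}))$, which decays more slowly than any power of $d$.

### 4.1 Fixed sampling: the last decision

**Theorem 4.2 (Fixed sampling).** *Suppose Assumption 4.1 holds, $d\le e^{\alpha^2n/2}/32$, and $\mu(o)\ge c_\mu2^{-n}$ for all $o$. For TB, suppose also that the heads are separate, or that $|\rho(s0,s1)|\le e^{-\gamma}$ for every $s$ of length $n-2$. Then, for FM, DB and TB and for every reward,*

$$
\mathbb E_{w\sim N(0,I)}\|r_{\mu,w}\|_\mu^2\ge\frac{c_\mu\delta_d}{16},
\qquad
\epsilon_\mu^2\ge\frac{c_\mu\,\sigma_-}{3000\,\sigma_+\sqrt{k+1}} .
$$

The uniform distribution on $\mathcal O$ allows $c_\mu=1/2$. In that case $\epsilon_\mu=\Omega((\log d)^{-1/4})$, and reaching $\epsilon_\mu\le\varepsilon$ requires $\exp(\Omega(\min\{\varepsilon^{-4},n\}))$ parameters.

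### 4.2 On-policy sampling: accumulation along the trajectory

Theorem 4.2 uses only the entropy of the last decision. Under on-policy sampling, the contributions of different positions can be made orthogonal, so they add.

**Theorem 4.3 (On-policy sampling).** *Consider TB with separate heads. Suppose Assumption 4.1 holds and $d\le e^{\alpha^2n/2}/32$. Let $\mu$, which may depend on $w$, satisfy $\mu\ge c_\mu p_F$. Then, for every reward,*

$$
\mathbb E_{w\sim N(0,I)}\|r_{\mu,w}\|_\mu^2\ \ge\ \frac{c_\mu\,n\,\delta_d}{4}.
$$

The hypothesis covers on-policy sampling and its mixtures with exploration or replay. For $d=\operatorname{poly}(n)$ and a Gaussian initial head, it gives $\bar\epsilon^2\ge n^{1-o(1)}$.

The exponent of $n$ is optimal. Take $\mu=p_F$, a constant reward, a free $\log\widehat Z$, and features of equal norm. Under the joint law of head and trajectory, the terms $\log P_F(s_{t+1}|s_t)$ are i.i.d. with second moment at most 2. With the best $\log\widehat Z$, the whole imbalance therefore has $\mathbb E\|h\|_\mu^2\le2n$. In this setting the floor in the bound $O(\bar\epsilon^2+1/T)$ is at least an $n^{-o(1)}$ fraction of the loss of the untrained policy.

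## 5 Consequences for Stochastic GFlowNet Training

The preceding results concern the floor in an upper bound. We now compare it with the behavior of training. Call the reward *realizable* if $h_{\theta^*}=0$ for some $\theta^*$.

First, realizability does not in general remove the floor. A logit and its negative give the same entropy, and with a shared head this symmetry creates a trap.

**Proposition 5.1 (A realizable trap).** *For $n\ge140$, there is a two-parameter linear-head TB model on $\{0,1\}^n$ with a realizable reward and the following property. Under uniform $\mu$, its loss has a local minimizer at which $2\mathcal L=\|r_{\mu,\theta}\|_\mu^2\ge(n-1)/8$ and the terminal symmetric KL is at least $(n-1)/10$.*

Second, training can succeed in the setting of Theorem 4.3.

**Theorem 5.2 (Convergence without completeness).** *Consider TB on $\{0,1\}^n$ with frozen features, separate heads, a free parameter $\log\widehat Z$ and a realizable reward. Run on-policy SGD,*
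$$\theta_{T+1}=\theta_T-\eta\,h_{\theta_T}(\tau_T)\nabla_\theta h_{\theta_T}(\tau_T),\qquad\tau_T\sim p_F(\cdot\,;\theta_T).$$
*For every $\theta_0$ and $\varepsilon\in(0,1)$ there is $\eta_*>0$ such that, for $0<\eta\le\eta_*$, the loss and the terminal symmetric KL tend to zero geometrically with probability at least $1-\varepsilon$.*

The logistic autoregressive model, with $\phi(s)=(2s-\mathbf 1)/\sqrt t$ and a bias at the root, satisfies both Theorem 4.3 and Theorem 5.2 for large $n$. Its floor is $n^{1-o(1)}$, yet SGD can reach zero error for every realizable reward.

## 6 Conclusion

For models with a linear last layer, zero incompleteness is essentially a property of lookup tables. A network that keeps different states apart produces entropies that its own tangent space cannot fit, whatever the reward. An informative guarantee for such networks must therefore use something other than a uniform bound on the residual. Theorem 5.2 shows that the arrangement of the heads can serve this purpose.

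Several limitations remain. The quantitative bounds are for binary strings and are asymptotic in $n$. They concern random or worst-case heads, and do not exclude a small residual near a solution. We do not know whether $(\log d)^{-1/4}$ is the right order, or whether the factor $n$ in Theorem 4.3 persists for fixed samplers or shared heads. Theorem 5.2 gives no polynomial bound on the step size or the rate.

## A Related Work and Technical Perspective

**Flat and curved models.** With frozen features we always have $\mathsf T_w\subseteq\mathsf S$, so completeness says that the tangent space is the same at all regular heads. Geiger et al. (2001) and Görgen et al. (2022) study the corresponding question of when a Bayesian network or a staged tree is a flat exponential family. Those models are tables with tied entries by definition. We start from an arbitrary trainable feature map and derive the tabular structure. The idea of reading a network's structure from its complex singularities goes back to Fefferman (1994).

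**Compatible function approximation.** On a tree with free $\log\widehat Z$, the squared on-policy TB residual is the least-squares error of regressing the entropy-regularized advantage on the policy score. Errors of this kind govern the analysis of natural policy gradient (Agarwal et al., 2021), and Theorem 4.3 bounds this one from below. Milosevic et al. (2026) note that a log-linear class is closed under the policy update exactly when its features span its own advantages. Sherman et al. (2025) give an example with a large error floor in which optimization succeeds. Dong et al. (2019) construct dynamics whose value functions are hard for shallow networks. Our bounds need no specially designed reward or dynamics, and they allow any depth.

**Dimension lower bounds.** A fixed low-dimensional space cannot approximate many nearly orthogonal ridge functions (Yehudai and Shamir, 2019; Kamath et al., 2020; Ghorbani et al., 2021). Lemma C.2 is a version of that argument. It does not apply directly here, because the target and the tangent space both depend on the random head. The additional steps are the reduction to a fixed space, the removal of the reward by parity, and the orthogonalization across positions.

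**Separate heads.** Bhandari and Russo (2024) use backward induction to rule out suboptimal stationary points for finite-horizon policy classes with separate parameters at each step. Theorem 5.2 turns this idea into a Lyapunov function for SGD on the TB loss. It uses the on-policy gradient identity of Malkin et al. (2023).

## B Proofs for Section 3

**Proof of Theorem 3.1.** The two alternatives exclude each other, because the first gives zero residual at every regular head.

Let $J_w$ be the Jacobian of $h$ in all $d$ parameters, and let $q$ be its maximal rank. If $q=|\mathcal O|$, the first alternative holds. Otherwise, let $M(w,f)$ list the $(q+1)\times(q+1)$ minors of $[J_w\mid f]$ that use the last column. This list is linear in $f$. For regular $w$, it vanishes exactly when $f\in\mathsf T_w$.

The map $w\mapsto M(w,h_w)$ is real-analytic. If it is not identically zero, it is nonzero almost everywhere and the second alternative holds. Suppose therefore that it vanishes identically. Fix a regular $w$ and any $v\in\mathbb R^m$, and set

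$$
f(\beta)=h_{w+\beta v},\qquad Z_j(\beta)=\sum_{i\in I_j}e^{\langle w+\beta v,\phi_i\rangle}.
$$

The $Z_j$ are entire and positive on $\mathbb R$. Let $\mathcal Z\subset\mathbb C$ be the discrete set of all their zeros. For $\zeta\in\mathcal Z$, let $\nu_\zeta$ be the vector whose $j$th entry is the order of vanishing of $Z_j$ at $\zeta$.

*Step 1: $B\nu_\zeta\in\mathsf T_w$.* The entries of $J_{w+\beta v}$ are polynomials in $\beta$ and the ratios $e^{\langle w+\beta v,\phi_i\rangle}/Z_j(\beta)$. They are thus single-valued and holomorphic on the connected set $\mathbb C\setminus\mathcal Z$. By (1), $f$ continues analytically along every path in this set, and the identity $M(w+\beta v,f(\beta))=0$ persists under continuation.

Follow a path from $0$ to a point near $\zeta$, circle $\zeta$ once, and return along the same path. This leaves the Jacobian unchanged and replaces $f(0)$ by $f(0)+2\pi\mathrm i\,B\nu_\zeta$. Subtracting the two identities at $\beta=0$ gives $M(w,B\nu_\zeta)=0$.

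*Step 2: $h_{w+v}\in\mathsf T_w$.* Each $Z_j$ has exponential type. By Hadamard's factorization theorem,
$$Z_j(\beta)=e^{a_j+b_j\beta}\prod_{\zeta\in\mathcal Z}\big[(1-\beta/\zeta)e^{\beta/\zeta}\big]^{\nu_{\zeta,j}},\qquad\sum_\zeta\nu_{\zeta,j}|\zeta|^{-2}<\infty .$$
Differentiating the logarithm twice and using (1) gives, for real $\beta$,

$$
f''(\beta)=-\sum_{\zeta\in\mathcal Z}\operatorname{Re}\big[(\beta-\zeta)^{-2}\big]\,B\nu_\zeta\ \in\ \mathsf T_w .
$$

Also $f(0)\in\mathsf T_w$ because $M(w,h_w)=0$, and $f'(0)\in\mathsf T_w$ by definition. Taylor's formula with integral remainder gives $f(1)=h_{w+v}\in\mathsf T_w$. Since $v$ was arbitrary, $\mathsf S\subseteq\mathsf T_w$. ∎

The next two proofs use an elementary fact.

> **(∗)** Functions that are asymptotic to $c_je^{-\beta\Delta_j}$ as $\beta\to\infty$, with $c_j\neq0$ and distinct $\Delta_j>0$, are linearly independent modulo affine functions.

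Indeed, a linear combination of them tends to zero, so if it is affine it vanishes. Its most slowly decaying term then has coefficient zero.

**Proof of Corollary 3.2.** Fix a head $v$. Since row rank equals column rank, the functions $\beta\mapsto h_{\beta v}(o)$, $o\in\mathcal O$, span at most $\dim\mathsf S\le d$ dimensions.

At a state $s$, let $0\le\Delta_1(s)\le\dots\le\Delta_{K-1}(s)\le\infty$ be the gaps between the largest logit and the others, with $\infty$ for missing actions. These gaps determine $P_F(\cdot|s)$ up to order. For $\beta>0$, the log-normalizer of $s$ at the head $\beta v$ is a linear function of $\beta$ plus

$$
G_s(\beta)=\log\Big(1+\sum_ie^{-\beta\Delta_i(s)}\Big).
$$

*DB.* Here $h_{\beta v}(s\to s')=-G_s(\beta)$ modulo affine functions. So the $G_s$ span at most $d$ dimensions modulo affine functions. By (∗), at most $d$ numbers $\Delta>0$ are the exponential decay rate of a linear combination of the $G_s$.

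Suppose $s$ and $s'$ share their first $i-1$ gaps and $0<\Delta_i(s)<\Delta_i(s')$. Then $G_s-G_{s'}\sim ce^{-\beta\Delta_i(s)}$ with $c>0$, so $\Delta_i(s)$ is one of these rates. Given the first $i-1$ gaps, the $i$th therefore takes at most $d+2$ values: a rate, zero, or the largest value that occurs. Hence $N\le(d+2)^{K-1}$.

*TB.* Let $N_\Delta(\tau)$ count the states on $\tau$ with gap $\Delta\in(0,\infty)$. Modulo affine functions,
$$h_{\beta v}(\tau)=-\sum_\Delta N_\Delta(\tau)\log(1+e^{-\beta\Delta}).$$
By (∗), the count vectors $(N_\Delta(\tau))_\Delta$ span at most $d$ dimensions. Choose at most $d$ trajectories whose count vectors span them all. Every gap in $(0,\infty)$ that occurs must occur on one of these trajectories, so there are at most $\ell d$ such gaps. The gaps $0$ and $\infty$ contribute two more distributions. ∎

**Proof of Corollary 3.3.** Choose $v$ so that distinct within-block feature differences, including the zero vector, have distinct inner products with $v$. This excludes only finitely many hyperplanes. Then

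$$
\Lambda_j(\beta v)=\text{affine}+(c_j+o(1))e^{-\beta\Delta_j},\qquad c_j>0,
$$

where $\Delta_j>0$ is the gap between the two largest distinct outputs in block $j$. By separation, the $\Delta_j$ are distinct.

If $u\in\mathbb R^{\mathcal O}$ is orthogonal to $\mathsf S$ in the Euclidean inner product, then (1) shows that $\sum_j(B^\top u)_j\Lambda_j(\beta v)$ is affine in $\beta$. By (∗), $B^\top u=0$. Thus the range of $B$ lies in $\mathsf S$, and $\operatorname{rank}B\le d$.

Up to sign, the column of $B$ for an FM block at a non-initial state $s$ is the indicator of $s$. For a forward block at $s$, it is the indicator of the edges leaving $s$ (DB) or of the trajectories through $s$ (TB). In each listed case these columns have disjoint nonempty supports, which gives the three counts.

For sharpness, use a free $\log\widehat Z$ and $K-1$ free logits at each state of length at most $n-2$. These $K^{n-1}$ coordinates parameterize $\big(\log\widehat Zp_F(s)\big)_{|s|=n-1}\in\mathbb R^{K^{n-1}}$ diffeomorphically. Their derivatives therefore span all functions of the prefix of length $n-1$.

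Give the edge into a terminal state $x$ the logit $w'\log R(x)+w''\psi(x)$, where the differences $\psi(x)-\psi(x')$, $x\ne x'$, are all distinct. The features are then separated. Modulo functions of the prefix, $h=(w'-1)\log R+w''\psi$, and its derivatives in $w'$ and $w''$ are $\log R$ and $\psi$. Hence $h\in\mathsf T$ at every parameter. ∎

## C Proofs for Section 4

### C.1 Reduction to a fixed subspace

Let $\mathsf H(x)$ be the entropy of a bit with logit $x$. Define $V=\log R$ on terminal states and

$$
V(s)=\mathsf H(x(s))+p_sV(s1)+(1-p_s)V(s0).
$$

Let $W$ be the span of the output vectors $(\phi_{i,c})_i$ and $(\partial\phi_{i,c}/\partial\vartheta_l)_i$, over all head coordinates $c$ and all $l$. This space **does not depend on $w$**, and $\dim W\le m(d-m+1)\le d^2$. For every $w$, it contains $y$ and all its parameter derivatives.

The residual is thus $h$ minus its derivative along some output direction $u\in W$. Put $v=y-u\in W$. For the two outputs $y_{s,0},y_{s,1}$ at a state $s$,

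$$
\log\sum_ae^{y_{s,a}}-\sum_aP_F(a|s)u_{s,a}=\mathsf H(x(s))+\sum_aP_F(a|s)v_{s,a}.
$$

So $r$ is obtained from (1) by replacing $y$ with $v$ in the linear part, and each $\Lambda_j$ with the right-hand side above. For $s$ of length $n-1$ this gives

$$
\text{FM: }\ r(s)+\sum_aP_F(a|s)\,r(sa)=v_s-V(s),\qquad
\text{DB: }\ \sum_aP_F(a|s)\,r(s\to sa)=v_s-V(s). \tag{2}
$$

Here $v_s$ is the coordinate of $v$ for the edge into $s$ (FM) or for $\log F(s)$ (DB).

For TB, write $a_i$ for the bit appended to $s_i$. Let $v(s)=v_{s,1}-v_{s,0}$, let $v_Z$ be the coordinate for $\log\widehat Z$, and let $\bar r(s_t)=\mathbb E_{p_F}[r\mid s_t]$. The terms $(a_i-p_{s_i})v(s_i)$ with $i\ge t$ have conditional mean zero, so

$$
\bar r(s_t)+V(s_t)=v_Z+\sum_{i<t}(a_i-p_{s_i})v(s_i)-\sum_{i<t}\mathsf H(x(s_i)). \tag{3}
$$

As $v$ ranges over $W$, the right-hand side stays in a space $U_t^0$ of dimension at most $d^2+1$. With separate heads, $U_t^0$ depends only on $w_0,\dots,w_{t-1}$. For any head structure, subtracting (3) at two siblings gives

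$$
\bar r(s1)-\bar r(s0)=v(s)-\big(V(s1)-V(s0)\big). \tag{4}
$$

### C.2 Three lemmas

Let $\mathrm{he}_j$ be the orthonormal Hermite polynomials for $N(0,1)$, and expand $\mathsf H(\sigma g)=\sum_jb_j(\sigma)\,\mathrm{he}_j(g)$. Only even $j$ occur, because $\mathsf H$ is even.

**Lemma C.1 (High-degree part of the entropy).** *For $\sigma>0$ and even $k\ge2$,*
$$\sum_{j\ge k}b_j(\sigma)^2\ge\frac1{10\sigma}\,e^{-2\pi\sqrt{k+1}/\sigma}.$$

*Proof.* The derivative $\mathsf H'(x)$ equals $-x$ times the logistic density, whose characteristic function is $\pi\omega/\sinh\pi\omega$. Integrating by parts, with $z=\pi\omega>0$,

$$
\widehat{\mathsf H}(\omega):=\int_{\mathbb R}\mathsf H(x)\cos(\omega x)\,dx
=\pi^2\,\frac{z\cosh z-\sinh z}{z\sinh^2z}
\ge\frac{\pi^2}{2(\cosh z+1)}\ge\frac{\pi^2}4e^{-\pi\omega}.
$$

The first inequality uses $z\cosh z-\sinh z=\int_0^zt\sinh t\,dt\ge\frac z2(\cosh z-1)$, which is Chebyshev's integral inequality.

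For even $j$, we have $\mathbb E[\cos(tg)\,\mathrm{he}_j(g)]=(-1)^{j/2}t^je^{-t^2/2}/\sqrt{j!}$. Fourier inversion then gives

$$
|b_j(\sigma)|=\frac1{\pi\sigma\sqrt{j!}}\int_0^\infty\widehat{\mathsf H}(t/\sigma)\,t^je^{-t^2/2}\,dt .
$$

The measure $t^je^{-t^2/2}dt$ on $(0,\infty)$ has mass $\sqrt{\pi/2}\,(j-1)!!$. After normalization its second moment is $j+1$, so its mean is at most $\sqrt{j+1}$. Moreover $((j-1)!!)^2/j!=2^{-j}\binom j{j/2}\ge(2j)^{-1/2}$ for even $j\ge2$. Jensen's inequality yields

$$
b_j(\sigma)^2\ge\frac{\pi^3}{32\sqrt2\,\sigma^2}\,f(j+1),\qquad f(y)=y^{-1/2}e^{-2\pi\sqrt y/\sigma}.
$$

Since $f$ decreases, the sum of $f(j+1)$ over even $j\ge k$ is at least $\frac12\int_{k+1}^\infty f=\frac\sigma{2\pi}e^{-2\pi\sqrt{k+1}/\sigma}$. Finally, $\pi^2/(64\sqrt2)>1/10$. ∎

With $\sigma_s=\|\phi(s)\|$, define

$$
\xi(s)=\sum_{j\ge k}b_j(\sigma_s)\,\mathrm{he}_j\big(x(s)/\sigma_s\big).
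$$

Consider the states of one length $t$ in either of two situations: $t=n-1$ and the expectation is over $w$; or the heads are separate and the expectation is over $w_t$ alone. In both, $V(s0)$ and $V(s1)$ are constants. So $V(s)$ equals $\mathsf H(x(s))$ plus a constant plus a multiple of the odd function $\tanh(x(s)/2)$. Consequently $V(s)-\xi(s)$ has no Hermite component of even degree at least $k$, whatever the reward.

Jointly Gaussian standard variables with correlation $\rho$ satisfy $\mathbb E[\mathrm{he}_i(g)\mathrm{he}_j(g')]=\rho^j\mathbf 1\{i=j\}$. With Lemma C.1 and Cauchy–Schwarz, this gives

$$
\mathbb E\big[(V(s)-\xi(s))\,\xi(s')\big]=0,\qquad
\mathbb E\,\xi(s)^2\ge\delta_d,\qquad
\big|\operatorname{Corr}(\xi(s),\xi(s'))\big|\le|\rho(s,s')|^k. \tag{5}
$$

**Lemma C.2 (Distance to a fixed subspace).** *Let $\lambda$ be a positive probability vector on a finite set. Let $U\subseteq L_2(\lambda)$ be a fixed subspace of dimension at most $D$, and let $P$ project onto $U^\perp$. Let $G$ and $\Xi$ be square-integrable random functions with $\mathbb E\,\Xi_i=0$, $\mathbb E\,\Xi_i^2\ge\delta>0$ and $\mathbb E[(G_i-\Xi_i)\Xi_j]=0$ for all $i,j$. Put $\kappa=\sum_{i,j}\lambda_i\lambda_j\operatorname{Corr}(\Xi_i,\Xi_j)^2$. Then*

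$$
\mathbb E\|PG\|_\lambda^2\ \ge\ \mathbb E\langle G,P\Xi\rangle_\lambda=\mathbb E\|P\Xi\|_\lambda^2\ \ge\ \delta\big(1-\sqrt{D\kappa}\big).
$$

*Proof.* Since $P$ is fixed, $\mathbb E\langle P(G-\Xi),P\Xi\rangle_\lambda=0$. This gives the first inequality and the equality.

Divide the $i$th coordinate of $\Xi$, and of every element of $U$, by $(\mathbb E\,\Xi_i^2)^{1/2}$. Call the results $\tilde\Xi$ and $\tilde U$. Then $\operatorname{dist}(\Xi,U)^2\ge\delta\operatorname{dist}(\tilde\Xi,\tilde U)^2$. The covariance operator $\Sigma$ of $\tilde\Xi$ on $L_2(\lambda)$ has trace 1 and squared Hilbert–Schmidt norm $\kappa$. By Cauchy–Schwarz,
$$\mathbb E\operatorname{dist}(\tilde\Xi,\tilde U)^2=1-\operatorname{tr}(\Pi_{\tilde U}\Sigma)\ge1-\sqrt{D\kappa}.\qquad∎$$

**Lemma C.3 (Independent prefixes).** *Suppose Assumption 4.1 holds, $d\le e^{\alpha^2n/2}/32$ and $n/2\le t<n$. Draw two prefixes $s,s'$ of length $t$ independently, either uniformly, or from one policy with separate standard Gaussian heads. Then, averaging over all the randomness,*
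$$\mathbb E\,\rho(s,s')^{2k}\le\frac1{256\,d^2}.$$

*Proof.* In the second case, reveal $w_i$ together with the two bits at position $i$, for $i=0,1,\dots$ in turn. Given the past, the two logits $x,x'$ are centered Gaussians of variance at most $\sigma_+^2$. The two bits differ with probability $\frac12\big(1-\mathbb E[\tanh(x/2)\tanh(x'/2)]\big)$. By Cauchy–Schwarz, the expectation has absolute value at most $\mathbb E\tanh^2(\sigma_+g/2)=1-4\alpha$. The probability therefore lies in $[2\alpha,1-2\alpha]$. In the uniform case it is $1/2$, which lies in the same interval.

By the Azuma–Hoeffding inequality, the Hamming distance falls outside $[\alpha t,(1-\alpha)t]$ with probability at most $2e^{-2\alpha^2t}\le2e^{-\alpha^2n}$. Hence
$$\mathbb E\,\rho^{2k}\le e^{-2k\gamma}+2e^{-\alpha^2n}\le3(32d)^{-2}.\qquad∎$$

### C.3 The two lower bounds

**Proof of Theorem 4.2.** In each case we define a function $e$ on a set of at least $2^{n-2}$ prefixes, equipped with its uniform law $\lambda$. We arrange that $e+G\in U$ for suitable $G$ and $U$, and that $\sum_se(s)^2\le2\sum_or(o)^2$. The latter bound follows in every case from Jensen's inequality and $(a+b)^2\le2a^2+2b^2$. Then

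$$
\|PG\|_\lambda^2\le\|e\|_\lambda^2\le8\cdot2^{-n}\sum_or(o)^2\le\frac8{c_\mu}\|r\|_\mu^2 .
$$

It suffices to show that $\mathbb E\|PG\|_\lambda^2\ge\delta_d/2$.

*FM and DB.* Let $e$ be the left-hand side of (2). Take $G=V$, $\Xi=\xi$ and $U=\{s\mapsto v_s:v\in W\}$. By (5) and Lemma C.3, Lemma C.2 applies with $D=d^2$ and $\kappa\le1/(256d^2)$.

*TB with separate heads.* Take $e=\bar r$ on prefixes of length $n-1$, with $G=V$, $\Xi=\xi$ and $U=U_{n-1}^0$. Condition on all coordinates of $w$ outside $w_{n-1}$, and apply Lemma C.2 with $D=d^2+1$.

*TB with the sibling condition.* On prefixes $s$ of length $n-2$, let $e$ be the left-hand side of (4). Take $G(s)=V(s1)-V(s0)$, $\Xi(s)=\xi(s1)-\xi(s0)$ and $U=\{s\mapsto v(s):v\in W\}$. Let $q_a=(\mathbb E\,\xi(sa)^2)^{1/2}$. Since $|\rho(s0,s1)|^k\le1/2$,

$$
\mathbb E\,\Xi(s)^2\ge q_0^2+q_1^2-q_0q_1\ge\max\Big\{\delta_d,\ \tfrac14(q_0+q_1)^2\Big\}.
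$$

By (5), it follows that $|\operatorname{Corr}(\Xi(s),\Xi(s'))|\le4\max_{a,a'}|\rho(sa,s'a')|^k$. Square this, bound the maximum by the sum of its four terms, and use Lemma C.3. We obtain $\kappa\le64/(256d^2)$, so $\sqrt{D\kappa}\le1/2$.

This proves the first claim. For the second, draw $w\sim N(0,\beta^2I)$ with $\beta=2\pi\sqrt{k+1}/\sigma_-$. The cosines, and hence the uniform case of Lemma C.3, are unaffected. The standard deviation of each logit is multiplied by $\beta$, so Lemma C.1 lets us replace $\delta_d$ by $(10\mathrm e\beta\sigma_+)^{-1}$. The supremum over $w$ is at least the mean, and $320\pi\mathrm e<3000$. ∎

**Proof of Theorem 4.3.** Since $\|h-g\|_\mu^2\ge c_\mu\|h-g\|_{p_F}^2$ for every $g\in\mathsf T_w$, it suffices to treat $\mu=p_F$. Let $\lambda_t$ be the law of $s_t$ under $p_F$. It depends only on $w_0,\dots,w_{t-1}$.

For $t=\lceil n/2\rceil,\dots,n-1$, define functions $\chi_t$ of $s_t$ recursively. Let $U_t$ be the span of $U_t^0$ and the earlier $\chi_i$, viewed as functions of $s_t$. Let $\chi_t$ be the projection of $\xi$ onto $U_t^\perp$ in $L_2(\lambda_t)$.

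By induction, $U_t$ depends only on $w_0,\dots,w_{t-1}$. Each head is nonempty, so $n\le d$ and $\dim U_t\le d^2+1+n\le4d^2$. By construction, the $\chi_t$ are pairwise orthogonal in $L_2(p_F)$. Since $\chi_t\perp U_t^0$, equation (3) gives

$$
\langle r,\chi_t\rangle_{p_F}=\langle\bar r,\chi_t\rangle_{\lambda_t}=-\langle V,\chi_t\rangle_{\lambda_t}.
$$

Condition on all coordinates outside $w_t$, and apply Lemma C.2 with (5). Then average over the remaining coordinates, using Jensen's inequality and Lemma C.3. This gives

$$
\mathbb E\langle V,\chi_t\rangle_{\lambda_t}=\mathbb E\|\chi_t\|_{\lambda_t}^2\ge\delta_d\Big(1-\sqrt{4d^2/(256d^2)}\Big)=\tfrac78\delta_d .
$$

Expanding $0\le\|r+\sum_t\chi_t\|_{p_F}^2$ and taking expectations yields

$$
\mathbb E\|r\|_{p_F}^2\ge\sum_t\mathbb E\|\chi_t\|_{\lambda_t}^2\ge\tfrac78\lfloor n/2\rfloor\,\delta_d\ge n\delta_d/4 .
$$

The last step uses $n\ge2$, which follows from the hypothesis on $d$. ∎

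## D Proofs for Section 5

**Proof of Proposition 5.1.** Put $N=n-1$. The first bit is uniform. The other $N$ bits have logit $0$ if the first bit is $0$, and logit $w$ if it is $1$. The parameters are $w$ and $z=\log\widehat Z$. Let $R$ be the law of this model at $w=1$.

Let $g(w)=\log\cosh(w/2)$, and let $S$ be the sum of the last $N$ bits coded as $\pm1$. Then

$$
h=z+\mathbf 1\{a_0=1\}\Big[\tfrac12(w-1)S-N\big(g(w)-g(1)\big)\Big].
$$

Under uniform $\mu$, minimizing over $z$ leaves the variance of $h$:

$$
Q(w):=\min_z2\mathcal L=\frac N8(w-1)^2+\frac{N^2}4\big(g(w)-g(1)\big)^2 .
$$

Since $g$ is even, $Q(-1)=N/2$. Since $g(1)>0.12$ and $N\ge139$, we have $Q(0)>N/2$. As $Q$ is coercive, its minimum over $(-\infty,0]$ is attained at some $w<0$. Together with the optimal $z$, this is a local minimizer of $\mathcal L$.

At a stationary point $h\perp\mathsf T$, so $\|r\|_\mu^2=Q(w)\ge N/8$. With $p(w)=1/(1+e^{-w})$, the symmetric KL is
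$$\frac N2\big(p(1)-p(w)\big)(1-w)\ge\frac N2\Big(p(1)-\frac12\Big)\ge\frac N{10}.\qquad∎$$

**Proof of Theorem 5.2.** Components of $w_t$ orthogonal to all features of length-$t$ states neither move nor affect the policy, so we discard them. Write $w_{-1}=\log\widehat Z$, and mark quantities at $\theta^*$ with a star.

Let $\Delta(s)=x(s)-x^*(s)$ and $q(s)=p_s(1-p_s)$. Let $\mathrm{KL}_s$ be the KL divergence of the completions of $s$ under $p_F$ from those under $p_R$. Define

$$
A_t=\mathbb E_{p_F}\big[q(s_t)\Delta(s_t)^2\big]\quad(0\le t<n),\qquad A_{-1}=(w_{-1}-w_{-1}^*)^2 .
$$

*Step 1: each head is disturbed only by later positions.* We have $h=w_{-1}-w_{-1}^*+\log(p_F/p_R)$, and the score of $p_F$ has mean zero. So the mean stochastic gradient $\bar g$ has components $\bar g_{-1}=w_{-1}-w_{-1}^*+\mathrm{KL}_{s_0}$ and

$$
\bar g_t=\nabla_{w_t}\mathrm{KL}_{s_0}=\mathbb E_{p_F}\Big[q(s_t)\big(\Delta(s_t)+\mathrm{KL}_{s_t1}-\mathrm{KL}_{s_t0}\big)\phi(s_t)\Big].
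$$

Because the divergences are nonnegative, $q(s)(\mathrm{KL}_{s1}-\mathrm{KL}_{s0})^2\le p_s\mathrm{KL}_{s1}^2+(1-p_s)\mathrm{KL}_{s0}^2$. Using $2ab\ge-a^2-b^2$, we obtain

$$
2\langle\bar g_t,w_t-w_t^*\rangle\ge A_t-\mathbb E_{p_F}\mathrm{KL}_{s_{t+1}}^2\qquad(-1\le t\le n-1). \tag{6}
$$

The last term vanishes for $t=n-1$.

*Step 2: a Lyapunov function.* The KL divergence between two bits is at most $\Delta^2/8$. Suppose the heads after position $t$ lie in a given bounded set. Then $\mathrm{KL}_{s_{t+1}}$ is bounded, and $q$ is bounded below at those positions. The chain rule gives

$$
\mathbb E_{p_F}\mathrm{KL}_{s_{t+1}}^2\le C\sum_{i>t}A_i ,
$$

where $C$ depends on the bounded set but not on the earlier heads.

Fix $M>\|\theta_0-\theta^*\|^2/\varepsilon$ and set $c_{n-1}=1$. For $t=n-2,\dots,-1$ in turn, choose $c_t\in(0,1]$ so small that

$$
c_t\,\mathbb E_{p_F}\mathrm{KL}_{s_{t+1}}^2\le\frac1{2n}\sum_{i>t}c_iA_i
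\quad\text{whenever } c_i\|w_i-w_i^*\|^2\le M\text{ for all }i>t .
$$

Let $\Psi=\sum_tc_t\|w_t-w_t^*\|^2$. On the compact set $\{\Psi\le M\}$, inequality (6) gives

$$
\langle\nabla\Psi,\bar g\rangle\ge\tfrac12\sum_tc_tA_t\ge b\,\Psi
$$

for some $b>0$. The second inequality holds because all state probabilities and all $q(s)$ are bounded below on this set, and the features span each head space.

*Step 3: the stochastic iteration.* Each stochastic gradient $h(\tau)\nabla h(\tau)$ is smooth and vanishes at $\theta^*$. Its squared norm is therefore at most $C'\Psi$ on $\{\Psi\le M\}$, for some $C'>0$. Let $\eta_*=\min\{b/C',1/b\}$. For $\eta\le\eta_*$ and $\Psi_T\le M$,

$$
\mathbb E[\Psi_{T+1}\mid\theta_T]\le(1-\eta b+\eta^2C')\Psi_T\le(1-\eta b/2)\Psi_T .
$$

Stop the process when $\Psi$ first exceeds $M$. The stopped process is a nonnegative supermartingale, so by the maximal inequality it stops with probability at most $\Psi_0/M\le\varepsilon$. The stopped version of $(1-\eta b/2)^{-T}\Psi_T$ is also a nonnegative supermartingale, and hence is almost surely bounded.

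Thus, with probability at least $1-\varepsilon$, the iterates stay in $\{\Psi\le M\}$ and converge to $\theta^*$ geometrically. The loss and the symmetric KL are Lipschitz on this set and vanish at $\theta^*$, so they converge geometrically as well. ∎
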